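# Minimax rates for testing optimality in bipartite ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many labelled observations are needed to check that a given scoring function ranks optimally. The regression function is $\beta$-Hölder on $[0,1]^d$ and satisfies the global low noise assumption with exponent $\alpha\in(0,1]$ and a large enough constant. For a known marginal distribution, we determine the smallest detectable excess ranking risk, in the worst case over marginals and scoring functions. Its exact order is $n^{-2\beta(1+\alpha)/(4\beta+d)}$ if $\alpha\beta<d/2$, and $(n\log^3 n)^{-(1+\alpha)/(2+\alpha)}$ if $d/2<\alpha\beta<d$ and $\alpha<1$. In all other cases we find it up to logarithmic factors. For $\alpha\beta<d$, testing the optimality of a ranking is polynomially easier than testing the optimality of a classifier over the same class. If $\alpha<1$, $\alpha\beta<d$ and $\beta>d/4$, the same bounds hold for an unknown marginal satisfying the strong density assumption.

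**AMS subject classifications:** Primary 62G10, 62C20; secondary 62F07, 62G08.

**Keywords and phrases:** Ranking, minimax testing, low noise assumption, monotonicity.

## 1. Introduction

The rates at which one can learn to classify are well understood. With a $\beta$-Hölder regression function, a margin exponent $\alpha$ and a regular marginal distribution, plug-in classifiers have excess risk of order $n^{-\beta(1+\alpha)/(2\beta+d)}$ [3]. Bipartite ranking asks for an ordering of the whole feature space, and its performance is measured by the ranking risk, or equivalently by the area under the ROC curve (AUC) [8]. Clémençon and Robbiano [9] obtained the same rate for this task under a global low noise assumption. Robbiano [16] attained it adaptively by aggregation for $\alpha\beta\le d$, and gave a matching lower bound for $\alpha\beta\le1$. That paper stresses that the two tasks differ in nature, although the rates it finds are the same, and it ends by calling for a better understanding of ranking.

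We show that the difference appears in the rates when a rule has to be *checked*. A scoring function $s$ is given, for instance a clinical score or the output of an algorithm. From $n$ labelled observations, we must decide whether $s$ is optimal or has excess ranking risk at least $\rho$. With a known marginal, and in the worst case over the marginal and $s$, the smallest such $\rho$ is as follows, up to logarithmic factors.

| Range | Smallest detectable excess risk |
|---|---|
| $\alpha\beta\le d/2$ | $n^{-2\beta(1+\alpha)/(4\beta+d)}$ |
| $d/2\le\alpha\beta\le d$ | $n^{-(1+\alpha)/(2+\alpha)}$ |
| $\alpha\beta\ge d$ | $n^{-\beta(1+\alpha)/(2\beta+d)}$ |

The lower bounds require the constant in the noise assumption to be large enough. For $\alpha\beta<d/2$ there is no logarithmic factor. In the interior of the second range, and for $\alpha<1$, the exact order is obtained by replacing $n$ with $n\log^3n$.

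The second range is a plateau, on which neither smoothness nor dimension affects the rate. In the whole range $\alpha\beta<d$, the rate is polynomially faster than the learning rate above. We also prove that, in this range and over the same class, the optimality of a classifier cannot be tested faster than the learning rate, up to logarithms. An optimal classifier fixes only the sign of $\eta-1/2$, where $\eta$ is the regression function. An optimal ranking fixes $\eta$ up to a monotone function of one variable, and the plateau is the cost of not knowing that function.

Earlier work on the optimal AUC concerns its estimation. Williamson et al. [20] obtain root-$n$ inference when the regression function is estimated faster than $n^{-1/4}$, and Ushio et al. [17] use soft labels. In nonparametric testing, $n^{-2\beta/(4\beta+d)}$ is the classical $L^2$ separation rate for a simple or parametric null hypothesis [11, 13]. Tests of monotonicity in one variable and of convex hypotheses are studied in [4, 6, 10, 14], with alternatives separated in a norm. The closest of these is the work of Juditsky and Nemirovski [14], who show that such tests can be almost as hard as estimation. Our alternatives are separated by the ranking risk, which charges a deviation only for the pairs that it reverses.

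Our main tool is an inequality that bounds the excess risk by means and variances of $\eta$ on blocks of consecutive ranks, at all scales. The bound is small whenever $s$ is optimal and the noise assumption holds. Several other ingredients are borrowed. Polynomial approximation and moment matching come from [7, 12, 14, 15], and Chebyshev polynomials are used near the end of an interval in [21]. Testing flatness on the pieces of a partition goes back to [5], and fitting the null model before testing is used in [1]. The geometry of the lower bounds adapts Whitney's example [19].

Section 2 sets up the problem. Section 3 states the main inequality and builds the test. Sections 4 and 5 contain the upper and lower bounds. All proofs are in the appendices.

## 2. Theoretical background

### 2.1. Probabilistic setup and notation

The pair $(X,Y)$ takes values in $[0,1]^d\times\{0,1\}$. The law of $X$ is $\mu$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We observe $n$ independent copies of $(X,Y)$. Except in Section 4.2, $\mu$ is known, which models abundant unlabelled data.

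For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $\|\cdot\|_\infty$ to $L^\infty(\mu)$. We write $z_\pm=\max(\pm z,0)$. The constants $c,C>0$ may change from line to line. They depend only on the parameters of the assumptions and on the error level $\gamma$ below. In particular, constants and $o(1)$ terms are uniform in $\mu$, $s$ and $\eta$.

### 2.2. Bipartite ranking

A scoring function is a measurable map $s:[0,1]^d\to\mathbb R$. We assume that $s(X)$ has no atoms. This loses nothing, since under the noise assumption below a scoring function with an atom is never optimal. The rank $U(x)=\mu\{s\le s(x)\}$ is then uniform on $[0,1]$ under $\mu$. By [8], the excess ranking risk is

$$\mathcal E(s)=2\iint_{U(x)<U(x')}\big(\eta(x)-\eta(x')\big)_+\,d\mu(x)\,d\mu(x').\tag{2.1}$$

Let $\mathcal M_s$ be the set of functions $\phi\circ U$ with $\phi:[0,1]\to[0,1]$ nondecreasing.

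### 2.3. Assumptions and the testing problem

**Smoothness.** The class $\Sigma(\beta,L)$ consists of the functions $\eta:[0,1]^d\to[0,1]$ that are $\lceil\beta\rceil-1$ times continuously differentiable and satisfy $|\eta(x')-\eta_x(x')|\le L|x-x'|^\beta$. Here $\eta_x$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$.

**Global low noise.** For $\alpha\in(0,1]$, assumption $\mathbf{NA}(\alpha)$ states that
$$\mu\{\eta\in I\}\le C_0|I|^\alpha\quad\text{for every interval }I.$$
Up to the constant, this is the assumption of [9, 16].

**Strong density.** This assumption is made only where stated. It requires that $\mu$ have a density between $\mu_{\min}>0$ and $\mu_{\max}$ on its support. It also requires that the support fill a fraction at least $c_0$ of every ball of radius at most $r_0$ centred in it [3].

**Lemma 1.** *We have $\mathcal E(s)=0$ if and only if $\eta$ agrees $\mu$-a.e. with an element of $\mathcal M_s$. Under $\mathbf{NA}(\alpha)$, $\mathcal E(s)\le C\|\eta-g\|^{1+\alpha}$ for every $g\in\mathcal M_s$.*

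**Definition 2.** Fix $\gamma\in(0,1/2)$. Given $(\mu,s)$, consider the following hypotheses on the functions $\eta\in\Sigma(\beta,L)$ that satisfy $\mathbf{NA}(\alpha)$:
$$H_0:\ \mathcal E(s)=0,\qquad H_1(\rho):\ \mathcal E(s)\ge\rho.$$
Let $\rho_n(\mu,s)$ be the infimum of the $\rho$ for which some test has both error probabilities uniformly at most $\gamma$. The *minimax separation* is $\rho_n=\sup_{\mu,s}\rho_n(\mu,s)$.

Throughout, we put
$$\tau=n^{-2\beta/(4\beta+d)}.$$

## 3. A multiscale inequality and the testing procedure

In this section $\alpha<1$.

### 3.1. An inequality for the excess risk

Fix a resolution $\epsilon\in(0,1)$ and set
$$\epsilon_j=3^j\epsilon,\qquad N_j=4^j\lceil\epsilon^{-\alpha}\rceil,\qquad 0\le j\le J,$$
where $J$ is the first index with $\epsilon_J\ge1$. The *blocks* of level $j$ are the sets
$$B_{j,i}=\{(i-1)/N_j<U\le i/N_j\},\qquad 1\le i\le N_j.$$
Let $m_{j,i}$ and $V_{j,i}$ be the mean and variance of $\eta(X)$ given $X\in B_{j,i}$. Put $m_{j,0}=0$ and $m_{j,N_j+1}=1$.

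A pair $i\le i'$ of level $j$ has an inner gap $g$ and an outer gap $G$:
$$g=m_{j,i'}-m_{j,i},\qquad G=m_{j,i'+1}-m_{j,i-1}.$$
For $j\ge1$, let $G^\uparrow$ be the outer gap of the pair of blocks of level $j-1$ that contain $B_{j,i}$ and $B_{j,i'}$. The *contrasts* of the pair are
$$z_1=G/\epsilon_j,\qquad z_2=g/\epsilon_j,\qquad z_3=48\,(G^\uparrow-g)/\epsilon_j,$$
where $z_3$ is defined only for $j\ge1$.

To each contrast $z$ we attach a number $q\ge0$, which acts as a soft indicator that $z$ is small. These numbers are *admissible* if each satisfies
$$q\ge\frac{1+z_-}{8}\ \text{ if }z\le1,\qquad q\le\frac2z\ \text{ if }z>0,\qquad |1-q|\le\min(1,|z|)\ \text{ if }z\ge-1.\tag{3.1}$$
Let $q_1,q_2,q_3$ be the numbers attached to a pair. Define its weights by $w=q_1^4$ and $e=q_2(1-q_3)^2$, with $e=q_2$ at level $0$. Finally, set
$$S=\sum_{j=0}^JS_j,\qquad S_j=\frac1{N_j^2}\sum_{i\le i'}w\left(\epsilon_je+\frac{V_{j,i}+V_{j,i'}}{\epsilon_j}\right).\tag{3.2}$$

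We say that $s$ is *$\epsilon$-optimal* if $\|\eta-\phi\circ U\|_\infty\le\epsilon/200$ for some $\phi\circ U\in\mathcal M_s$. By Lemma 1, optimal scoring functions are $\epsilon$-optimal.

**Theorem 3** (Multiscale inequality). *Let $\alpha\in(0,1)$ and let the numbers $q$ be admissible.*

*(a) For every regression function, $\mathcal E(s)\le CS$.*

*(b) If $\mathbf{NA}(\alpha)$ holds and $s$ is $\epsilon$-optimal, then all contrasts are at least $-1$, and $S\le C\epsilon^{1+\alpha}$.*

No smoothness is involved here. It is needed only to estimate the variances.

### 3.2. Estimating the weights and the variances

Split the sample into three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\lfloor n/3\rfloor$. From any subsample, we estimate $m_{J,i}$ by the average label in $B_{J,i}$, or by $0$ if the block is empty. We estimate coarser means by averaging these values with equal weights. This gives an estimate of each contrast.

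Let $\hat z$ be the estimate of $z$ from $\mathcal D_1$, which we call its *pilot*. Set
$$\zeta_j=\frac{600}{\epsilon_j}\sqrt{\frac{N_j\log n}{n}}=\Big(\frac23\Big)^j\zeta_0,\qquad K_j=\big\lceil\sqrt{2\zeta_j}\,\big\rceil.$$
With $T_K$ the Chebyshev polynomial of degree $K$, define
$$Q_K(z)=\frac{1-T_K(1-z/K^2)}{z}=\sum_{r=0}^{K-1}c_{K,r}(-z)^r.$$
For a contrast of level $j$, we take
$$q=Q_{K_j}(z)\,\mathbb I\{\hat z\le\tfrac32K_j^2\}.\tag{3.3}$$

Since $Q_1=1$, this number is observable when $K_j=1$. In general it has to be estimated. Cut $\mathcal D_2$ into $7\lceil\log n\rceil$ groups of equal size, indexed by $l\le7$ and $k\le\lceil\log n\rceil$. Let $\hat z_{l,k}$ be the estimate of $z$ from group $(l,k)$, and put
$$\hat q^{(l)}=\mathbb I\{\hat z\le\tfrac32K_j^2\}\sum_{r=0}^{K_j-1}c_{K_j,r}\prod_{k=1}^r(-\hat z_{l,k}).$$
Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal D_1$ and by the indices of the level $J$ blocks containing the points of $\mathcal D_2$.

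**Lemma 4.** *Suppose that $K_0\le\log n$ and $N_J\le n^{5/6}$. There are events $\Omega_1\in\sigma(\mathcal D_1)$ and $\Omega_2\in\mathcal F$, of probability $1-o(1)$, with the following properties.*

*If $\Omega_1$ occurs and every pilot satisfies $\hat z\ge-\frac32K_j^2$, then the numbers (3.3) are admissible and $q\le \exp(CK_j)$. If $\Omega_2$ occurs as well, then*
$$\mathbb E[\hat q^{(l)}\mid\mathcal F]=q,\qquad\mathbb E[(\hat q^{(l)})^2\mid\mathcal F]\le \exp(CK_j).$$
*The constant $C$ is absolute.*

**Lemma 5.** *There are statistics $\hat V_{j,i}$, computed from $\mathcal D_3$ and $\mu$, such that for all $\eta\in\Sigma(\beta,L)$, all $j$ and all real numbers $\omega_i$,*
$$\mathbb E\Big(\frac1{N_j}\sum_i\omega_i(\hat V_{j,i}-V_{j,i})\Big)^2\le C\tau^2\Big(\frac1{N_j}\sum_i\omega_i^2V_{j,i}+\tau^2\max_i\omega_i^2\Big).\tag{3.4}$$

Define $\hat S=\sum_j\hat S_j$ by (3.2), with $V$ replaced by $\hat V$, and with $w$ and $e$ replaced by
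$$\hat w=\hat q_1^{(1)}\hat q_1^{(2)}\hat q_1^{(3)}\hat q_1^{(4)},\qquad\hat e=\hat q_2^{(5)}(1-\hat q_3^{(6)})(1-\hat q_3^{(7)}).$$
At level $0$, take $\hat e=\hat q_2^{(5)}$.

### 3.3. The test

For a large constant $H$, choose
$$\epsilon=\begin{cases}\max\{\tau,\ H(\log n/n)^{1/(2+\alpha)}\}&\text{if }\alpha\beta\le d/2,\\[2pt] H(n\log^3n)^{-1/(2+\alpha)}&\text{if }\alpha\beta>d/2.\end{cases}\tag{3.5}$$
In the first case all the $K_j$ will equal $1$. In the second case, fix $\vartheta>0$ such that
$$5\vartheta<\min\Big\{\frac{\alpha}{2+\alpha},\ \frac{4\beta}{4\beta+d}-\frac2{2+\alpha}\Big\}.$$

Call a pair *open* if $\hat z_1\le\frac32K_j^2$. Only open pairs contribute to $S$ and $\hat S$. Call a block *active* if it belongs to an open pair. The test accepts $s$ if and only if the following four conditions hold.

* **(T1)** Every pilot of every level $j$ is at least $-\frac32K_j^2$.
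* **(T2)** Every open pair of every level $j$ satisfies $i'-i+1\le3C_0N_j(K_j^2\epsilon_j)^\alpha$.
* **(T3)** At each level with $K_j>1$, $\ \sum_{i\text{ active}}\hat V_{j,i}^2\le n^{-4\vartheta}N_j^2\epsilon_j^4$.
* **(T4)** $\hat S\le C_1\epsilon^{1+\alpha}$.

## 4. Upper bounds

### 4.1. The case of a known marginal

**Theorem 6** (Upper bound). *Let $\alpha\in(0,1)$, $\beta>0$, and let $\epsilon$ be given by (3.5). There are constants $H,C_1,C$ such that the following holds for all large $n$, all $(\mu,s)$ and all $\eta\in\Sigma(\beta,L)$.*

*(a) If $\mathbf{NA}(\alpha)$ holds and $s$ is $\epsilon$-optimal, the test accepts with probability at least $1-\gamma$.*

*(b) If $\mathcal E(s)\ge C\epsilon^{1+\alpha}$, the test rejects with probability at least $1-\gamma$.*

*In particular, $\rho_n\le C\epsilon^{1+\alpha}$.*

Part (b) does not use the noise assumption. Report $C\epsilon^{1+\alpha}$ upon acceptance and $1$ otherwise. This gives an upper confidence bound for $\mathcal E(s)$ that is valid over all of $\Sigma(\beta,L)$.

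Two simpler tests cover the cases $\alpha=1$ and $\alpha\beta\ge d$.

**Proposition 7.** *For $\alpha\in(0,1]$ and $\beta>0$,*
$$\rho_n\le C\min\big\{n^{-\beta/(2\beta+d)},\ \tau+n^{-1/3}\big\}^{1+\alpha}.$$

These tests measure the $L^2$ distance from $\eta$ to $\mathcal M_s$. When $\alpha<1$, $\beta>d/2$ and $\alpha\beta<d$, their bound is polynomially weaker than that of Theorem 6.

### 4.2. The "strong" case with an unknown marginal

**Theorem 8.** *Let $\alpha\in(0,1)$ and $\beta>d/4$. There is a test that does not depend on $\mu$ and satisfies (a) and (b) of Theorem 6, for all large $n$, uniformly over the marginals that satisfy the strong density assumption.*

The condition $\beta>d/4$ holds on the whole plateau.

## 5. Lower bounds

In this section, $C_0$ is at least a constant depending on $(\alpha,\beta,d,L)$. The least favourable pairs $(\mu,s)$ depend on $n$. When they satisfy the strong density assumption, its constants depend only on $d$.

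**Theorem 9** (Lower bounds). *Let $\alpha\in(0,1]$ and let $n$ be large.*

*(a) If $\alpha\beta<d$, then $\rho_n\ge c\,\tau^{1+\alpha}$.*

*(b) If $\alpha\beta<d$ and $\alpha<1$, then $\rho_n\ge c\,(n\log^3n)^{-(1+\alpha)/(2+\alpha)}$.*

*(c) If $\alpha=1$ and $\beta<d$, then $\rho_n\ge c\,n^{-2/3}\log^{-6}n$.*

*(d) If $\alpha\beta\ge d$, then $\rho_n\ge c\,n^{-\beta(1+\alpha)/(2\beta+d)}\log^{-6}n$.*

*In (a), (b) and (c), the bound holds for $\rho_n(\mu,s)$ with some $s$ and some $\mu$ satisfying the strong density assumption.*

Combining Theorem 6, Proposition 7 and Theorem 9 gives the main result.

**Theorem 10** (Minimax separation). *Let $\alpha\in(0,1]$ and $\beta>0$, let $C_0$ be large enough, and let the marginal be known. Then*
$$\rho_n\asymp\begin{cases}n^{-2\beta(1+\alpha)/(4\beta+d)}&\text{if }\alpha\beta<d/2,\\[2pt](n\log^3n)^{-(1+\alpha)/(2+\alpha)}&\text{if }d/2<\alpha\beta<d\text{ and }\alpha<1.\end{cases}$$
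*For all values of the parameters and all large $n$,*
$$c\,n^{-(1+\alpha)\kappa}\log^{-6}n\le\rho_n\le C\,n^{-(1+\alpha)\kappa}\log n,\qquad\kappa=\operatorname{median}\Big\{\frac{\beta}{2\beta+d},\ \frac1{2+\alpha},\ \frac{2\beta}{4\beta+d}\Big\}.$$

If $\alpha<1$, $\alpha\beta<d$ and $\beta>d/4$, Theorems 8 and 9 give the same bounds for an unknown marginal under the strong density assumption.

We now turn to classification. The classifier that always predicts $1$ has excess risk $\mathcal R=\int(1-2\eta)_+\,d\mu$. The next result carries the argument of [14] over to the present class.

**Proposition 11.** *Let $\alpha\in(0,1]$, $\alpha\beta<d$, and let $n$ be large. There is a known marginal satisfying the strong density assumption for which no test of*
$$\mathcal R=0\qquad\text{against}\qquad\mathcal R\ge c\,n^{-\beta(1+\alpha)/(2\beta+d)}\log^{-4}n$$
*has both errors at most $\gamma$ over the functions in $\Sigma(\beta,L)$ that satisfy $\mathbf{NA}(\alpha)$.*

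Since $\kappa>\beta/(2\beta+d)$ when $\alpha\beta<d$, the two testing problems differ by a power of $n$ throughout this range.

## 6. Conclusion

For a known marginal, the worst-case rate for testing the optimality of a ranking has three regimes. The first is governed by the detection of small oscillations of $\eta$, the second by the unknown monotone link, and the third by the estimation of $\eta$. For $\alpha\beta<d$, this separates ranking from classification.

Several questions remain open. We have not identified the logarithmic factor outside the two cases displayed in Theorem 10. Our lower bound for $\alpha\beta\ge d$ does not use marginals satisfying the strong density assumption, and the rate may be faster under that assumption. Finally, the tests use $\alpha$ and $\beta$, and we have not treated unknown marginals when $\beta\le d/4$ or $\alpha=1$.

## Appendix A: Proofs of the upper bounds

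### Proof of Lemma 1

If $\eta\in\mathcal M_s$, then (2.1) vanishes. Conversely, suppose that $\mathcal E(s)=0$, and let $\phi(u)$ be the essential supremum of $\eta$ on $\{U\le u\}$. By (2.1), $\eta\ge\phi(u)$ a.e. on $\{U>u\}$. Hence, for almost every $x$, we have $\phi(u)\le\eta(x)\le\phi(u')$ for all rationals $u<U(x)\le u'$. Since $\phi$ has at most countably many jumps, $\eta=\phi\circ U$ a.e.

For the inequality, let $r=\eta-g$. A pair that contributes to (2.1) satisfies $0<\eta(x)-\eta(x')\le2\max(|r(x)|,|r(x')|)$. Therefore
$$\mathcal E(s)\le C\int|r(x)|\,\mu\{|\eta-\eta(x)|\le2|r(x)|\}\,d\mu(x)\le C\int|r|^{1+\alpha}d\mu\le C\|r\|^{1+\alpha}.\qquad\square$$

### Proof of Theorem 3

**(a)** Take $x,x'$ with $0<U(x)<U(x')$. They determine a pair of blocks at each level. Let $j$ be the first level at which $G\le\epsilon_j$. It exists because $\epsilon_J\ge1$. At this level $z_1\le1$, so $w\ge8^{-4}$. Put
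$$R=(\eta(x)-m_{j,i})-(\eta(x')-m_{j,i'}).$$
Then $\eta(x)-\eta(x')=R-g$. Since $R\le R^2/\epsilon_j+\epsilon_j/4$,
$$(\eta(x)-\eta(x'))_+\le R^2/\epsilon_j+(\epsilon_j/4-g)_+.$$

Suppose that the last term is positive. Then $z_2<1/4$, so this term is at most $\epsilon_j(1+(z_2)_-)\le8\epsilon_jq_2$. If $j\ge1$, the minimality of $j$ gives $G^\uparrow>\epsilon_j/3$. Hence $z_3>4$ and $q_3\le1/2$. In every case, the last term is at most $32\epsilon_je$. Thus
$$(\eta(x)-\eta(x'))_+\le Cw\,(R^2/\epsilon_j+\epsilon_je).$$

The corresponding expression is nonnegative at every level, so we may replace the right side by its sum over all levels. The integral of $R^2$ over $B_{j,i}\times B_{j,i'}$ is $(V_{j,i}+V_{j,i'})/N_j^2$. Integration proves (a).

**(b)** Let $\|\eta-\phi\circ U\|_\infty\le t$, where $t=\epsilon/200$. Extend $\phi$ by $0$ to the left of $[0,1]$ and by $1$ to the right. For $\phi\circ U$, all contrasts are nonnegative. Passing to $\eta$ changes a contrast by at most $192t/\epsilon_j\le1$, so all contrasts are at least $-1$. By (3.1),
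$$w\le C(2+z_1)^{-4},\qquad e\le2\min(1,z_3^2)\ \text{ if }j\ge1,\qquad e\le2\ \text{ if }j=0.$$

Fix a level $j$. Put $b=8/N_j$ and
$$D(u)=\phi(u+b)-\phi(u-b),\qquad \bar D(u)=\min(D(u),\epsilon_j).$$
Let $u\le v$ be ranks in blocks $i$ and $i'$. The oscillation of $\phi$ over the blocks $i,\dots,i'$ is at most $G+2t\le(1+z_1)\epsilon_j$. This has two consequences. First,
$$2+z_1\ge1+(\phi(v)-\phi(u))/\epsilon_j.$$
Second, the oscillation of $\phi$ on block $i$, which is also at most $D(u)$, is at most $(2+z_1)\bar D(u)$. Therefore
$$V_{j,i}\le2(2+z_1)^2\epsilon_j\bar D(u)+2t^2,$$
and likewise for $i'$ and $v$. For $j\ge1$, we also have $|G^\uparrow-g|\le D(u)+D(v)+4t$.

It follows that, at every level including $j=0$, the summand in (3.2) is at most
$$C\Big(1+\frac{\phi(v)-\phi(u)}{\epsilon_j}\Big)^{-2}\Big(\bar D(u)+\bar D(v)+\frac{\epsilon^2}{\epsilon_j}\Big).$$
The ranks $u\le v$ belonging to a given pair form a set of area at least $1/(2N_j^2)$. By symmetry,
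$$S_j\le C\int_0^1\!\!\int_0^1\Big(1+\frac{|\phi(v)-\phi(u)|}{\epsilon_j}\Big)^{-2}\Big(\bar D(u)+\frac{\epsilon^2}{\epsilon_j}\Big)\,du\,dv.$$

For fixed $v$, partition $[0,1]$ into the intervals
$$I_k=\{u:k\epsilon_j\le\phi(u)-\phi(v)<(k+1)\epsilon_j\},\qquad k\in\mathbb Z.$$
By $\mathbf{NA}(\alpha)$, $|I_k|\le C\epsilon_j^\alpha$. Moreover $\int_{I_k}\bar D\le4b\epsilon_j$. Indeed, the points within $b$ of the endpoints $u_-,u_+$ of $I_k$ contribute at most $2b\epsilon_j$. The remaining points, if there are any, contribute at most
$$\int_{u_+-2b}^{u_+}\phi-\int_{u_-}^{u_-+2b}\phi\le2b\epsilon_j.$$
Summing over $k$ gives
$$S_j\le C\big(\epsilon_j/N_j+\epsilon^2\epsilon_j^{\alpha-1}\big)\le C\epsilon^{1+\alpha}\big((3/4)^j+3^{-(1-\alpha)j}\big).$$
This is summable in $j$ because $\alpha<1$. $\square$

### Proof of Lemma 4

Call a subsample *balanced* if each block of level $J$ receives at least half of its expected number of points. Since $N_J\le n^{5/6}$, Chernoff's bound shows that $\mathcal D_1$ and all groups of $\mathcal D_2$ are balanced with probability $1-o(1)$. Let $\Omega_2$ be the event that all groups are balanced.

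Given the indices of the level $J$ blocks, the labels are independent Bernoulli variables with means $m_{J,i}$. In a balanced subsample of size $n'$, the estimate of a mean of level $j$ is an unbiased weighted average of labels. Its squared weights sum to at most $2N_j/n'$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all means estimated from $\mathcal D_1$ have error at most $\sqrt{8N_j\log n/n}$. Call this event $\Omega_1$. On it,
$$|\hat z-z|\le\zeta_j\le K_j^2/2\quad\text{for every contrast.}\tag{A.1}$$

Write $K=K_j$. We use the classical formula $T_K^{(r)}(1)=\prod_{l<r}(K^2-l^2)/(2l+1)$, and the fact that $|T_K^{(r)}|\le T_K^{(r)}(1)$ on $[-1,1]$. They give
$$c_{K,0}=1,\qquad c_{K,1}\ge\tfrac18\ \text{ if }K\ge2,\qquad0\le c_{K,r}\le\frac1{(r+1)!\,(2r+1)!!}\le\frac1{(r!)^2},$$
and
$$(1-z/6)_+\le Q_K(z)\le\min(1,2/z)\qquad\text{for }0<z\le2K^2.$$
Consequently, $Q_K(z)$ is nonnegative and satisfies (3.1) for $|z|\le2K^2$. For negative $z$ and $K\ge2$, this follows from the bounds on the coefficients. For $K=1$, it follows from $Q_1=1$ and $|z|\le2$.

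If $|\hat z|\le\frac32K^2$, then (A.1) gives $|z|\le2K^2$, so (3.1) holds. If $\hat z>\frac32K^2$, then $z>1$ and $q=0$, so (3.1) holds again.

On $\Omega_2$ and given $\mathcal F$, the $\hat z_{l,k}$ are independent with mean $z$. Their variances are at most $CN_j\log n/(n\epsilon_j^2)\le CK^4$. Hence $\hat q^{(l)}$ is unbiased. Both $q$ and the conditional $L^2$ norm of $\hat q^{(l)}$ are at most $\sum_r(CK^2)^r/(r!)^2\le \exp(2\sqrt CK)$. $\square$

### Proof of Lemma 5

Partition $[0,1]^d$ into cubes of side $h\asymp\tau^{1/\beta}$. The piecewise polynomials of degree less than $\beta$ form a subspace of $L^2(\mu)$ of dimension at most $Ch^{-d}\le Cn^2\tau^4$. This subspace is within $C\tau$ of $\eta$. Take an orthonormal basis $(\varphi_l)$ of it, and estimate the coefficients of $\eta$ by empirical means of $Y\varphi_l(X)$.

The two halves of $\mathcal D_3$ give independent estimators $\hat\eta_k=\eta+f_k$, $k=1,2$. Write $f_k=b_k+\xi_k$, with $b_k$ deterministic and $\xi_k$ centred. Then, for all $g\in L^2(\mu)$,
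$$\|b_k\|\le C\tau,\qquad\mathbb E\langle g,\xi_k\rangle^2\le C\|g\|^2/n,\qquad\mathbb E\|\xi_k\|^2\le Cn\tau^4.\tag{A.2}$$

Let $r\in L^2(\mu)$, let $P$ be an orthogonal projection, and let $\omega$ be a bounded function. We claim that
$$\mathbb E\big(\langle r+Pf_1,\omega(r+Pf_2)\rangle-\langle r,\omega r\rangle\big)^2\le C\tau^2\big(\|\omega r\|^2+\tau^2\|\omega\|_\infty^2\big).\tag{A.3}$$
The difference on the left equals
$$\langle P(\omega r),f_1+f_2\rangle+\langle P(\omega Pb_1),f_2\rangle+\langle\xi_1,P(\omega Pf_2)\rangle.$$
Since $1/n\le\tau^2$, (A.2) gives $\mathbb E\langle g,f_k\rangle^2\le C\tau^2\|g\|^2$. This handles the first two terms. Conditioning on $f_2$, we see that the third has second moment at most
$$Cn^{-1}\|\omega\|_\infty^2(\tau^2+n\tau^4)\le C\tau^4\|\omega\|_\infty^2.$$
This proves (A.3).

Let $\hat V_{j,i}$ be the covariance of $\hat\eta_1$ and $\hat\eta_2$ under $\mu(\cdot\mid B_{j,i})$. To obtain (3.4), apply (A.3) with $P$ the projection that subtracts the block means of level $j$, with $r=P\eta$, and with $\omega=\omega_i$ on $B_{j,i}$. $\square$

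### Proof of Theorem 6

**Choice of $H$.** We have $N_J\le C\epsilon^{-\alpha-\log_34}\le n^{5/6}$ for large $n$. Also, $\zeta_0^2\le C\log n/(n\epsilon^{2+\alpha})$ with an absolute constant. Under the conditions of Lemma 4, there is an absolute constant $C_*$ such that each of
$$K_j^2w,\qquad\mathbb E[\hat w^2\mid\mathcal F],\qquad\mathbb E[\hat w^2\hat e^2\mid\mathcal F]$$
is at most $\exp(C_*K_j)$. Here we use that the seven factors of $\hat w\hat e$ are conditionally independent.

If $\alpha\beta\le d/2$, choose $H$ so that $\zeta_0\le1/2$. Then all $K_j=1$.

If $\alpha\beta>d/2$, then $K_0\le1+CH^{-1/2}\log n$. Choose $H$ so that $K_0\le\log n$ and $\exp(C_*K_0)\le n^\vartheta$ for large $n$. In this case,
$$N_0^{-1}+\tau^2/\epsilon^2\le Cn^{-5\vartheta}.\tag{A.4}$$

**Step 1: under the assumptions of (a), (T1)–(T3) hold with probability $1-o(1)$.** Work on $\Omega_1$. All contrasts are at least $-1$, so (A.1) implies (T1).

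An open pair has $G\le2K_j^2\epsilon_j$. By $\epsilon$-optimality, on the union of the blocks $i,\dots,i'$ the function $\eta$ lies a.e. in an interval of length $3K_j^2\epsilon_j$. Assumption $\mathbf{NA}(\alpha)$ then gives (T2). The same observation gives $V_{j,i}\le9K_j^4\epsilon_j^2$ for active blocks.

Condition on $\mathcal D_1$. Apply (3.4) with $\omega_i=\pm1$ on active blocks and $\omega_i=0$ elsewhere, and average over all choices of signs. Since $\tau\le\epsilon$, this yields
$$\mathbb E\Big[\sum_{i\text{ active}}\hat V_{j,i}^2\ \Big|\ \mathcal D_1\Big]\le CK_j^8N_j^2\epsilon_j^4\big(N_j^{-1}+\tau^2/\epsilon_j^2\big).$$
Now (T3) follows from (A.4), Markov's inequality and a union bound over the $O(\log n)$ levels.

In Steps 2 and 3, $\eta$ is any element of $\Sigma(\beta,L)$.

**Step 2: the error due to the variances.** Condition on $\mathcal D_1$, and suppose that $\Omega_1$, (T1) and (T2) hold. Let $\tilde S=\sum_j\tilde S_j$ be (3.2) with $\hat V$ in place of $V$, but with the true weights $w,e$. Then
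$$\tilde S_j-S_j=\frac1{N_j}\sum_i\omega_{j,i}(\hat V_{j,i}-V_{j,i}).$$
Here $N_j\epsilon_j\omega_{j,i}$ is the sum of $w$ over the pairs containing $i$, with the pair $(i,i)$ counted twice. By (T2),
$$0\le\omega_{j,i}\le A_j:=C\exp(C_*K_j)\,\epsilon_j^{\alpha-1}.$$
Moreover $N_j^{-1}\sum_i\omega_{j,i}V_{j,i}\le S_j$. Put $A=\sum_jA_j$. By (3.4) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\tilde S-S|\ \big|\ \mathcal D_1\big]\le C\big(\tau\sqrt{AS}+A\tau^2\big).$$

We have $A\tau^2\le C\epsilon^{1+\alpha}$. If $\alpha\beta\le d/2$, this follows from $K_j=1$ and $\tau\le\epsilon$. Otherwise, it follows from $A\le Cn^\vartheta\epsilon^{\alpha-1}$ and (A.4). So, with conditional probability at least $1-\gamma/2$,
$$|\tilde S-S|\le S/2+C\epsilon^{1+\alpha}.$$

**Step 3: the error due to the weights.** Condition on $\mathcal F$ and $\mathcal D_3$, and suppose that $\Omega_1$, $\Omega_2$ and (T1)–(T3) hold. Then $\hat S_j$ has mean $\tilde S_j$, and equals $\tilde S_j$ if $K_j=1$.

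If $K_j>1$, then $(3/2)^j<2\zeta_0\le\log^2n$, so $j=O(\log\log n)$. The bound in (T2) is then at most $(\log n)^C$. The summand of a pair $(i,i')$ depends only on labels of $\mathcal D_2$ in the level $j$ blocks with index in $[i-8,i'+8]$. Hence each summand is independent of all but $(\log n)^C$ others, and each block belongs to at most $(\log n)^C$ open pairs. The conditional variance of $\hat S_j$ is therefore at most
$$\frac{(\log n)^Cn^\vartheta}{N_j^4}\sum_{i\text{ active}}\Big(\epsilon_j^2+\frac{\hat V_{j,i}^2}{\epsilon_j^2}\Big)\le(\log n)^Cn^\vartheta\,\frac{\epsilon_j^2}{N_j^2}\big(N_j^{-1}+n^{-4\vartheta}\big)\le n^{-2\vartheta}\epsilon^{2+2\alpha}.$$
Thus $|\hat S-\tilde S|\le\epsilon^{1+\alpha}$ with conditional probability $1-o(1)$.

**Step 4: conclusion.** Outside an event of probability $\gamma/2+o(1)$, one of two things happens. Either one of (T1)–(T3) fails, or the numbers $q$ are admissible and
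$$|\hat S-S|\le S/2+C\epsilon^{1+\alpha}.$$
For (a), Step 1 and Theorem 3(b) show that all four conditions hold if $C_1$ is large enough. For (b), acceptance outside the exceptional event forces $S\le C\epsilon^{1+\alpha}$. Theorem 3(a) then gives $\mathcal E(s)\le C\epsilon^{1+\alpha}$, which is excluded if the constant in (b) is large enough. $\square$

### Proof of Proposition 7

The projection estimator $\hat\eta$ of Lemma 5, taken with $h\asymp n^{-1/(2\beta+d)}$, satisfies $\mathbb E\|\hat\eta-\eta\|^2\le Cn^{-2\beta/(2\beta+d)}$. Reject if its distance to $\mathcal M_s$ exceeds a large multiple of $n^{-\beta/(2\beta+d)}$. Markov's inequality and Lemma 1 give the first bound.

For the second bound, $\mathcal M_s$ has a $\delta$-net in $L^2(\mu)$ of cardinality at most $\exp(C/\delta)$ [18, Theorem 2.7.5]. Take $\delta=n^{-1/3}$, and let $\hat g$ be the least squares estimator over this net, computed on $\mathcal D_1$. Under $H_0$, the usual Bernstein bound for least squares over a finite class gives
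$$\mathbb E\|\hat g-\eta\|^2\le C\big(\delta^2+(n\delta)^{-1}\big)\le Cn^{-2/3}.$$
Let $T=\langle\hat\eta_1-\hat g,\hat\eta_2-\hat g\rangle$, with $\hat\eta_1,\hat\eta_2$ as in Lemma 5. Apply (A.3) with $P$ the identity and $\omega=1$. With probability at least $1-\gamma/2$,
$$\big|T-\|\eta-\hat g\|^2\big|\le\tfrac12\|\eta-\hat g\|^2+C\tau^2.$$
Reject if $T$ exceeds a large multiple of $\tau^2+n^{-2/3}$. Since $\hat g\in\mathcal M_s$, Lemma 1 completes the proof. $\square$

### Proof of Theorem 8

The test uses $\mu$ only to define the blocks and the $\hat V_{j,i}$. We shall run it with sample size $n'=\lfloor n/8\rfloor$. This increases $\epsilon$ by at most a constant factor.

**The blocks.** Use half of the data to cut the range of $s$ at its empirical quantiles into $N_J$ intervals. Since $N_J\le n^{5/6}$, with probability $1-o(1)$ all the resulting blocks have mass between $1/(2N_J)$ and $2/N_J$. Let $\tilde\mu$ be the uniform mixture of the conditional laws of $X$ in these blocks. Then $1/2\le d\tilde\mu/d\mu\le2$. Passing to $\tilde\mu$ preserves $\epsilon$-optimality. It changes $\mathcal E(s)$, $C_0$ and the density bounds by factors of at most $4$. The blocks of $\tilde\mu$ are known exactly.

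Now repeat the following $n'$ times: choose a block uniformly, and take the next unused observation of the second half that lies in it. By Chernoff's bound, no block is exhausted with probability $1-o(1)$. The result therefore agrees, with that probability, with an i.i.d. sample from $(\tilde\mu,\eta)$. We may thus assume that the blocks are known.

**The variances.** It suffices to prove (3.4) with the expectation restricted to an event of probability $1-o(1)$ that depends only on $\mathcal D_3$. Cut $\mathcal D_3$ into three parts, and keep $h\asymp\tau^{1/\beta}$. On each cube of the grid, let $\hat\eta_k$, $k=1,2$, be the least squares polynomial of degree less than $\beta$ fitted to the points of part $k$ in the concentric cube of side $3h$.

If the grid cube meets the support, the support fills a fixed fraction of the larger cube. The Gram matrix of the rescaled monomials under $\mu$ then has smallest eigenvalue at least $ch^d$, as in [3]. Indeed, by compactness, a polynomial of bounded degree and unit norm is small only on a set of uniformly small measure.

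Since $\beta>d/4$, $nh^d$ grows like a power of $n$. By Bernstein's inequality, with probability $1-o(1)$, every such larger cube contains at most $Cnh^d$ points and has an unnormalized empirical Gram matrix bounded below by $cnh^d$. Condition on such designs. Then $\hat\eta_k(x)$ reproduces polynomials, and it is a linear combination of at most $Cnh^d$ labels with weights at most $C/(nh^d)$ in absolute value. Its bias is at most $C\tau$. Its variance is at most $C/(nh^d)\le Cn\tau^4$. Its values at points more than $Ch$ apart are independent. Since $\mu$ has a bounded density, (A.2) follows, and so (3.4) holds for the exact block covariances.

It remains to estimate these covariances. With probability $1-o(1)$, each block of each level $j$ contains at least $cn/N_j$ disjoint pairs $(X,X')$ from the third part. Let $\hat V_{j,i}$ be the average over these pairs of
$$\tfrac12\big(\hat\eta_1(X)-\hat\eta_1(X')\big)\big(\hat\eta_2(X)-\hat\eta_2(X')\big).$$
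Given $\hat\eta_1,\hat\eta_2$ and the block indices of level $j$, these averages are independent and unbiased for the block covariances. By independence of $\hat\eta_1$ and $\hat\eta_2$, each term has second moment at most $C(V_{j,i}+n^2\tau^8)$. The additional mean squared error in (3.4) is thus at most
$$\frac{C}{nN_j}\sum_i\omega_i^2\,(V_{j,i}+n^2\tau^8).$$
This has the required form, because $1/n\le\tau^2$ and $n\tau^4\le1$. $\square$

## Appendix B: Proofs of the lower bounds

### Three auxiliary lemmas

All our families have the form
$$\eta_\theta=\eta_0+\sum_{u=1}^R\theta_u\chi_u,\qquad|\theta_u|\le\Delta\le1/8.$$
Here $1/4\le\eta_0\le3/4$. The functions $\chi_u$ have disjoint supports, and satisfy $|\chi_u|\le1$ and $\mu\{\chi_u\ne0\}\le m$. Let $\mathbb P_\pi$ be the law of the sample when the $\theta_u$ are drawn independently from $\pi$. Let $\mathbb P_0$ be its law when $\theta=0$. Put $K=\lceil\log_2n\rceil$.

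**Lemma 12.** *(a) If $\pi$ is uniform on $\{-\Delta,\Delta\}$, then $\chi^2(\mathbb P_\pi,\mathbb P_0)\le\exp(18Rn^2m^2\Delta^4)-1$.*

*(b) Let $\epsilon=\Delta/K^2$. There are probability measures $\pi_0$ on $[0,\Delta]$ and $\pi_1$ on $\{-\epsilon\}\cup[0,\Delta]$, with $\pi_1\{-\epsilon\}\ge1/4$, such that*
$$66\,nm\Delta^2\le K\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le R/n.$$

*Proof.* (a) Put $c_u=\int\chi_u^2/(\eta_0(1-\eta_0))\,d\mu\le6m$. With $\theta'$ an independent copy of $\theta$,
$$1+\chi^2=\mathbb E\Big(1+\sum_u\theta_u\theta_u'c_u\Big)^n\le\prod_u\cosh(n\Delta^2c_u)\le\exp(18Rn^2m^2\Delta^4).$$

(b) Let $x_0,\dots,x_K$ be the points of $[0,\Delta]$ at which $T_K(1-2x/\Delta)=\pm1$. Lagrange interpolation gives $p(-\epsilon)=\sum_k\lambda_kp(x_k)$ for all polynomials $p$ of degree at most $K$. The $\lambda_k$ sum to $1$ and alternate in sign. Hence
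$$\sum_k|\lambda_k|=T_K(1+2/K^2)\le\cosh2<4.$$
The measures $\sum_k(\lambda_k)_+\delta_{x_k}$ and $\delta_{-\epsilon}+\sum_k(\lambda_k)_-\delta_{x_k}$ have the same mass, which is at most $4$, and the same first $K$ moments. Normalize them to obtain $\pi_0$ and $\pi_1$.

Condition on the design. Both mixtures are then products over $u$. Suppose that $n_u$ points lie in $\{\chi_u\ne0\}$. The likelihood ratio of their labels with respect to $\mathbb P_0$ is $\prod_i(1+\theta_u\xi_i)$, where
$$\xi_i=\chi_u(X_i)\,\frac{Y_i-\eta_0(X_i)}{\eta_0(X_i)(1-\eta_0(X_i))}.$$
Under $\mathbb P_0$, the $\xi_i$ are independent and centred, with variances at most $6$. Expand the product. By orthogonality and moment matching, the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{k>K}\binom{n_u}k(6\Delta^2)^k.$$
Since $\mathbb E\binom{n_u}k\le(\mathrm e\,nm/k)^k$ and $24\,\mathrm e<66$, its expectation is at most $4\sum_{k>K}4^{-k}$. Each factor therefore contributes at most $2^{-K}\le1/n$ to the total variation distance. $\square$

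The next lemma is used to verify the noise assumption.

**Lemma 13.** *Let $\alpha\le\alpha'\le1$, and let the numbers $a_0,\dots,a_{M-1}$ satisfy*
$$a_{i'}-a_i\ge c\,\big((i'-i)/M\big)^{1/\alpha'}\qquad\text{for }i<i'.\tag{B.1}$$
*Suppose that $\mu$ is the uniform mixture of $M$ laws. Under the $i$th law, suppose that $\eta(X)$ lies within $2\Delta$ of $a_i$ and has density at most $1/v$. If $\Delta\le CM^{-1/\alpha'}$ and $1/M\le Cv^\alpha$, then $\mathbf{NA}(\alpha)$ holds with a constant depending only on $c$ and $C$.*

*Proof.* An interval of length $t\le1$ is charged by at most $1+CM(t+4\Delta)^{\alpha'}\le C(1+Mt^\alpha)$ of the laws. Each contributes mass at most $M^{-1}\min(1,t/v)$, which is at most both $1/M$ and $Ct^\alpha$. $\square$

We shall use a standard interpolation fact. If the derivatives of a smooth function of each order $r\le\lceil\beta\rceil$ are bounded by $Ah^{-r}$, then its Hölder constant is at most $CAh^{-\beta}$.

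**Lemma 14.** *Let $\alpha'\in(0,1]$ with $\alpha'\beta<d$, and let $M=2^{dk}$. There are disjoint cubes $\mathcal X_0,\dots,\mathcal X_{M-1}$ of equal side $\ell_k\in[2^{-k-1},2^{-k}]$, and a function $a\in\Sigma(\beta,L/2)$ with values in $[1/2,5/8]$, with the following properties.*

*(a) The function $a$ equals a constant $a_i$ on $\mathcal X_i$. We have $a_0=1/2$, and (B.1) holds.*

*(b) Cut all the $\mathcal X_i$ into cubic cells of a common side $h$. Call the concentric cube of side $h/2$ the core of a cell. The uniform law on the union of the cores satisfies the strong density assumption, with constants depending only on $d$.*

*Proof.* Start from $[0,1]$. At step $l\ge1$, remove from each remaining interval its open middle part of relative length $(l+1)^{-2}$. The $2^l$ intervals of generation $l$ have length $\ell_l\in[2^{-l-1},2^{-l}]$, and they are at least $2^{-l}(l+1)^{-2}$ apart. Hence there is a smooth $\psi_l:\mathbb R\to[0,1]$ that equals $0$ on the left children and $1$ on the right children of generation $l$, with $|\psi_l^{(r)}|\le C_r(l^22^l)^r$. Set $B=2^{d/\alpha'}$ and
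$$a(x)=\frac12+c\sum_{l=1}^kB^{-l}D_l(x),\qquad D_l(x)=\sum_{r=1}^d2^{r-1}\psi_l(x_r).$$
Since $B>2^\beta$, the series $\sum_lB^{-l}(l^22^l)^\beta$ converges. A small $c$, independent of $k$, gives the required smoothness and range.

The $\mathcal X_i$ are the products of intervals of generation $k$. On each of them, $D_1,\dots,D_k$ are constant, and we take them as the digits of $i$ in base $2^d$. If $\alpha'=1$, then $a_i=1/2+ci/M$. Now let $\alpha'<1$, and let $i<i'$ first differ in digit $l$. Then
$$a_{i'}-a_i\ge cB^{-l}\Big(1-\frac{2^d-1}{B-1}\Big),\qquad\big((i'-i)/M\big)^{1/\alpha'}\le B^{1-l}.$$
This proves (a).

The cores have total volume between $4^{-d}$ and $2^{-d}$. A ball of radius $r\le1$ centred in a core contains a cube of side at least $cr$ of one of three kinds: a subcube of that core, a union of cells, or a product of intervals of some generation $l\le k$. In each case, the cores fill at least a fraction $4^{-d}$ of this cube. This proves (b). $\square$

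For a cell $F$, let $\chi_F$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals $1$ on the core and is supported in the interior of $F$. Let $t_F$ be the affine function of $x_1$ that increases from $0$ to $1$ across the core. Whenever we use Lemma 14, $\mu$ is the uniform law on the cores.

### Proof of Theorem 9

In every case we take $s=\eta_0$.

**(a)** Let $\Delta=c\tau$. Apply Lemma 14 with $\alpha'=\alpha$ and $\Delta^{-\alpha}\le M<2^d\Delta^{-\alpha}$. Since $\alpha\beta<d$, each $\mathcal X_i$ can be cut into an even number of cells of side $h\in[\tau^{1/\beta}/2,\tau^{1/\beta}]$ when $n$ is large. Put
$$\eta_0=a+\Delta\sum_Ft_F\chi_F.$$
Match the cells of each $\mathcal X_i$ in pairs $(F,F')$, and take $\chi_u=\chi_F-\chi_{F'}$ and $\theta_u=\pm\Delta$. For small $c$, all the $\eta_\theta$ and $\eta_0$ belong to $\Sigma(\beta,L)$. By Lemma 13 with $v=\Delta$, they satisfy $\mathbf{NA}(\alpha)$, with a constant that does not depend on $c$.

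The scoring function $s$ is optimal for $\eta_0$. Under $\eta_\theta$, half of the cells of each $\mathcal X_i$ are raised and half are lowered. Take $x$ in a raised core and $x'$ in a lowered core of the same $\mathcal X_i$. Then $\eta_\theta(x)-\eta_\theta(x')\ge\Delta$, and half of these pairs have $s(x)<s(x')$. Hence
$$\mathcal E(s)\ge\Delta/(4M)\ge2^{-d-2}\Delta^{1+\alpha}.$$
Finally, $m=1/R$ and $R\asymp h^{-d}\asymp n^2\tau^4$. By Lemma 12(a), the total variation distance is less than $1-2\gamma$ if $c$ is small. No test can then have both errors at most $\gamma$.

**A scheme common to (b), (c) and (d).** Let $\epsilon=\Delta/K^2$ and $\epsilon\le v\le\Delta$. We shall construct sets $A_i^-,A_i^+$, $0\le i<M$, each of mass $1/(2M)$, with the following properties.

1. Given $X\in A_i^-$, $\eta_0(X)$ is uniform on $[a_i-v,a_i]$. Given $X\in A_i^+$, it is uniform on $[a_i,a_i+v]$. Moreover $a_{i+1}-a_i\ge3\Delta$.
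2. The sets $A_i^+$ are divided into $R$ families of equal size. The function $\chi_u$ equals $1$ on the sets of family $u$ and vanishes on all the other sets $A_i^\pm$.
3. All the $\eta_\theta$ belong to $\Sigma(\beta,L)$ and meet the conditions of Lemma 13.
4. We have $R\to\infty$, $R=o(n)$ and $66\,n\Delta^2/R\le K$.

Use the priors of Lemma 12(b). Under $\pi_0$, each $A_i^+$ is shifted upwards by at most $\Delta$. By property 1, the order is preserved, so $\mathcal E(s)=0$.

Under $\pi_1$, with probability tending to $1$, at least one eighth of the $\theta_u$ equal $-\epsilon$. Each index $i$ in such a family contributes to (2.1) at least
$$\frac{2}{4M^2v^2}\int_0^v\!\!\int_0^v(\epsilon-y-y')_+\,dy\,dy'=\frac{\epsilon^3}{12M^2v^2}.$$
The total variation distance between the two mixtures tends to $0$. Therefore, for large $n$,
$$\rho_n(\mu,s)\ge\frac{\epsilon^3}{96Mv^2}.\tag{B.2}$$

**(b)** Choose $\alpha'\in(\alpha,1]$ with $\alpha'\beta<d$. Set
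$$v=\epsilon=(66\,nK^3)^{-1/(2+\alpha)},\qquad\Delta=K^2\epsilon,\qquad\epsilon^{-\alpha}\le M<2^d\epsilon^{-\alpha}.$$
Apply Lemma 14, and cut each $\mathcal X_i$ into $2^d$ cells. Call half of them upper and half of them lower. Their cores form $A_i^+$ and $A_i^-$ respectively. Put
$$\eta_0=a+v\sum_{F\text{ upper}}t_F\chi_F+v\sum_{F\text{ lower}}(t_F-1)\chi_F.$$
Take $R=M$, with one function $\chi_u$ for each cube, equal to the sum of $\chi_F$ over its upper cells.

Since $\alpha'>\alpha$, we have $\Delta=o(M^{-1/\alpha'})$. Together with $1/M\le v^\alpha$, this gives property 1 and the conditions of Lemma 13. The Hölder constant of $\eta_\theta-a$ is at most $C\Delta M^{\beta/d}$, which tends to $0$. Finally, $66\,n\Delta^2/M\le66\,nK^4\epsilon^{2+\alpha}=K$. So (B.2) gives $\rho_n(\mu,s)\ge c\epsilon^{1+\alpha}$.

**(c)** Use the same construction with $\alpha'=1$, $M\asymp n^{1/3}$ and $v=\Delta=c/M$, for a small $c$. Property 1 and the conditions of Lemma 13 hold. We have $\Delta M^{\beta/d}\to0$ and $n\Delta^2/M=O(1)$. So (B.2) gives $\rho_n(\mu,s)\ge c\Delta/(MK^6)$, which is the stated bound.

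**(d)** Let $\psi$ be a fixed smooth function with $\psi(t)=t$ on $[0,1/4]$ and $\psi(t)=t-1/2$ on $[1/2,3/4]$. Take $\eta_0(x)=1/2+c_1\psi(x_1)$, with $c_1$ so small that $\eta_0\in\Sigma(\beta,L/2)$ and $1/4\le\eta_0\le3/4$. Set
$$N=\lceil n^{1/(2\beta+d)}\rceil,\qquad p=\lceil N^{\alpha\beta-d}\rceil,\qquad M=pN^d,\qquad v=\Delta=c_2N^{-\beta}.$$
Then $N^{\alpha\beta}\le M\le2N^{\alpha\beta}$. For small $c_2$, we have $3\Delta\le c_1/(8M)$.

Cut $[1/2,3/4]\times[0,1/4]^{d-1}$ into $R=N^d$ cubic cells, and let the $\chi_u$ be their bumps. The cores project onto $N$ intervals of the first axis. Cut each of these intervals into $pN^{d-1}$ slots of length $1/(8M)$, and assign $p$ slots to each core above it.

Let $t_0<\dots<t_{M-1}$ be the midpoints of the slots, and put $a_i=1/2+c_1(t_i-1/2)$. In the core assigned to slot $i$, let $A_i^+$ be the part where $t_i\le x_1\le t_i+\Delta/c_1$. Let $A_i^-$ be the part where $t_i-\Delta/c_1\le x_1\le t_i$, translated by $-1/2$ along the first axis. Let $\mu$ be uniform on the union of these sets.

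Properties 1 and 2 hold by construction. The Hölder condition holds for small $c_2$. Lemma 13 applies with $\alpha'=1$, because $\Delta\le C/M$ and $1/M\le C\Delta^\alpha$. Finally, $n\Delta^2/R=O(1)$. So (B.2) gives $\rho_n(\mu,s)\ge cN^{-\beta(1+\alpha)}K^{-6}$. $\square$

### Proof of Proposition 11

Let $\Delta=cn^{-\beta/(2\beta+d)}$. Apply Lemma 14 with $\alpha'=\alpha$ and $\Delta^{-\alpha}\le M<2^d\Delta^{-\alpha}$, and use cells of side $h\asymp n^{-1/(2\beta+d)}$. Put $\eta_0=a+\Delta\sum_Ft_F\chi_F$. Let the $\chi_u$ be the bumps of the cells of $\mathcal X_0$, on which $a=1/2$. Their number $R\asymp h^{-d}/M$ is $o(n)$, and it tends to infinity because $\alpha\beta<d$.

For small $c$, all the $\eta_\theta$ belong to $\Sigma(\beta,L)$. They satisfy $\mathbf{NA}(\alpha)$ by Lemma 13 with $v=\Delta$. Since $nm\Delta^2=O(1)$, the two mixtures of Lemma 12(b) are at total variation distance $o(1)$.

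Under $\pi_0$, we have $\eta_\theta\ge1/2$ on the support of $\mu$, so $\mathcal R=0$. On a core with $\theta_u=-\epsilon$, the average of $(1-2\eta_\theta)_+$ is $\epsilon^2/\Delta$. So under $\pi_1$, with probability tending to $1$,
$$\mathcal R\ge\frac{\epsilon^2}{8M\Delta}\ge c\,\Delta^{1+\alpha}K^{-4}.\qquad\square$$
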